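# Exactness of Strengthened Semidefinite Relaxations of the Unit Commitment Problem in Large Markets

Claude

*Autonomous unpublished manuscript*

***Abstract*—The unit commitment (UC) problem asks which generators to run, and at what output, to serve demand at least cost. Fattahi, Ashraphijuo, Lavaei and Atamtürk proved that their strengthened semidefinite program (SDP) is exact when the constraints force every generator to be on. This paper proves exactness when no generator is forced to be on. We consider DC networks with strictly convex quadratic costs, start-up costs and minimum up- and down-times, without ramping limits. The strengthened SDP is augmented with all valid quadratic inequalities on the statuses of $k$ generators. For one period, $k=2$ is the original relaxation and $k=3$ adds the triangle inequalities. We first give sufficient conditions for exactness in terms of nodal prices. We then fix the network and the horizon and draw $n$ generators independently from one distribution, with bounded densities for the fixed costs and a nondegenerate mean equilibrium. As $n\to\infty$, the probability of an inexact relaxation is at most $C\exp(-ck)$, where $C,c>0$ do not depend on $n$ or $k$. Hence, in this model, a convex program of polynomial size with a cost-independent feasible set solves UC with any prescribed probability below one. The limiting failure probability is also at most $(6\Theta)^{k+1}$, where $\Theta$ measures the density of marginal generators. An example shows that the exponent $k+1$ is sharp and that no fixed $k$ makes the failure probability vanish.**

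## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| RLT | Reformulation-linearization technique |
| $n,\ T$ | Numbers of generators and time slots |
| $e=(i,t)$ | Generator $i$ at time $t$, called a pair |
| $x_e,\ p_e$ | Status and output |
| $\mathcal X_i$ | Admissible schedules of generator $i$ |
| $s_l,\ y_l$ | Slack and multiplier of network constraint $l$ |
| $k,\ \kappa=kT$ | Order of the relaxation, and number of pairs in $k$ generators |

## I. INTRODUCTION

The UC problem is NP-hard, so no convex relaxation of polynomial size is expected to solve all of its instances. Nevertheless, the strengthened SDP of Fattahi *et al.* [1] returns integer solutions in most of their experiments, and triangle inequalities repair several of the failures. This paper gives conditions under which such behavior can be proved.

### A. Related Works

Fattahi *et al.* [1, Theorems 3 and 4] analyze one time slot. They show that their relaxation commits every generator whose output is positive throughout the linear relaxation. It is therefore exact if the load is so high, or the line ratings so low, that this holds for all generators. In that regime only one commitment is feasible. Madani *et al.* [2] develop a scalable SDP relaxation for AC networks. Guo *et al.* [3] derive market prices from an SDP relaxation of UC and evaluate its gap numerically.

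Bertsekas *et al.* [4] show that the relative Lagrangian gap of UC vanishes as the number of units grows. Dey and Xu [5] prove asymptotic tightness of the Lagrangian dual for smooth separable problems. A vanishing gap does not imply exactness, as Section IV illustrates.

Exactness with high probability is known for other random problems. Burer and Ye [6] treat quadratically constrained programs, and Chen [7] treats standard quadratic programs. Fattahi and Gómez [8] give probabilistically exact conic formulations of polynomial size for indicator problems of fixed bandwidth, whereas the balance equation of UC couples all generators. Dey *et al.* [9] show that branch-and-bound solves random binary programs with a fixed number of constraints in polynomial time.

Imposing all quadratic inequalities on $k$ binary variables goes back to Boros *et al.* [10]. Adams *et al.* [11] combine this idea with an SDP, and the relaxation below is their construction applied to the model of [1].

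### B. Contributions

All results concern strictly convex quadratic costs and a DC network without ramping limits.

- Theorem 1 certifies exactness using prices that are affine in the statuses of at most $k$ generators. For strictly convex costs, it contains the strengthened-SDP part of [1, Theorem 4].
- Theorem 2 constructs these prices from local stability and optimality conditions, together with a count of nearly indifferent generators.
- Theorem 3 is the main result. In large random markets with a regular mean equilibrium, on a fixed network and horizon, the limiting failure probability decays exponentially in $k$.
- Theorem 4 gives a lower bound on the failure probability in a one-bus market.

To our knowledge, no earlier result shows that a cost-independent relaxation of UC of polynomial size is exact with probability close to one when the commitment is not forced.

The main difficulty is that an affine price must remain valid even if all selected generators switch together. It can then move far enough to disturb additional generators. We resolve this by averaging over geometrically spaced cutoffs, in analogy with the logarithmic cutoff of planar potential theory. We also borrow the substitution $p=qx+u$ from Frangioni *et al.* [12] and the isolation argument from Mulmuley *et al.* [13] and Beier and Vöcking [14]. Our counting step resembles the conditioning arguments of Brunsch and Röglin [15].

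*Notations:* A set $K$ of generators also denotes the set of their pairs, and $\mathcal X_K=\prod_{i\in K}\mathcal X_i$. The symbol $\succeq$ denotes the semidefinite order.

## II. PROBLEM FORMULATION

Let $\mathcal X_i\subseteq\{0,1\}^T$ contain the schedules that respect the minimum up- and down-times of generator $i$. The commitment cost of $\xi\in\mathcal X_i$ is

$$C_i(\xi)=\sum_{t=1}^T c_{it}\xi_t+c_i^{\rm start}\sum_{t=0}^T(\xi_{t+1}-\xi_t)^2,\qquad \xi_0=\xi_{T+1}=0.$$

The UC problem is

$$\begin{aligned}
\text{minimize}\quad &c(x,p)=\sum_i C_i(x_i)+\sum_e(a_ep_e^2+b_ep_e)\\
\text{subject to}\quad &x_i\in\mathcal X_i,\qquad p_e^{\min}x_e\le p_e\le p_e^{\max}x_e,\\
&s_l(p)=0\ \text{ for balance rows},\qquad s_l(p)\ge0\ \text{ for line rows}.
\end{aligned}\tag{1}$$

Here $a_e>0$ and $0\le p_e^{\min}<p_e^{\max}$. The functions $s_l(p)=\sum_eA_{le}p_e-\beta_l$ express the DC constraints. There is one balance row per time slot, and one line row per line, direction and time slot. The coefficient $A_{le}$ depends on $e$ only through its bus and time.

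This is the model of [1] with ramping omitted and fixed costs allowed to vary in time. Let $P$ be the polytope of points $w=(x,p)$ that satisfy the linear constraints of (1), including the up- and down-time inequalities, with $0\le x\le1$.

## III. CONVEX RELAXATION AND ITS EXACTNESS

The results are stated in this section and proved in the Appendix.

### A. Strengthened SDP Relaxation of Order $k$

Identify a lifted point $(w,W)$ with the linear functional $\mathcal L$ on polynomials of degree at most two that sends $1$ to $1$, the vector of variables to $w$, and its outer product to $W$. The relaxation $\mathrm{SDP}_k$ minimizes $\mathcal L[c]$ subject to:

- **(L1)** $\mathcal L[f^2]\ge0$ for every affine $f$.
- **(L2)** $\mathcal L[fg]\ge0$ for all affine $f,g$ that are nonnegative on $P$.
- **(L3)** $\mathcal L[x_e^2-x_e]=0$ for every $e$.
- **(L4)** For every set $K$ of at most $k$ generators, the first and second moments of $x_K$ are those of a probability distribution on $\mathcal X_K$.

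By Farkas' lemma, (L2) amounts to the linear constraints and their pairwise RLT products. Thus (L1)–(L3) form the strengthened SDP of [1]. For $T=1$, this equals $\mathrm{SDP}_2$, and $\mathrm{SDP}_3$ adds exactly the triangle inequalities [16].

Constraint (L4) needs $O(n^k2^{kT})$ nonnegative weights. The semidefinite block has order $2nT+1$ for every $k$, and the feasible set does not depend on the costs. We call the relaxation *exact* if its only optimal solution is $(w^*,w^*w^{*\top})$, where $w^*$ solves (1).

### B. Prices and Regrets

Let $(x^*,p^*)$ be feasible for (1), with $p^*$ the optimal dispatch for $x^*$. Let $y$ be a vector of multipliers of the network constraints in this dispatch problem. Let $\mathcal A$ consist of the balance rows and the line rows with $y_l>0$. Put $h_e=(A_{le})_{l\in\mathcal A}$, so that $\lambda_e=h_e^\top y_{\mathcal A}$ is the nodal price. Define

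$$q_e=\operatorname*{arg\,min}_{p_e^{\min}\le q\le p_e^{\max}}\{a_eq^2+(b_e-\lambda_e)q\},\qquad \nu_e=2a_eq_e+b_e-\lambda_e.$$

The optimality conditions give $p_e^*=q_ex_e^*$. The net cost of a schedule at these prices, and its *regret*, are

$$\Gamma_i(\xi)=C_i(\xi)+\sum_{e=(i,t)}\big(a_eq_e^2+(b_e-\lambda_e)q_e\big)\xi_t,\qquad \rho_i(\xi)=\Gamma_i(\xi)-\Gamma_i(x_i^*).$$

Regrets can be negative, because nodal prices need not support the commitment.

If $x_e^*=0$, put $z_e=x_e$ and $g_e=q_eh_e$. If $x_e^*=1$, put $z_e=1-x_e$ and $g_e=-q_eh_e$. Then $z_e$ records a change of status, and

$$S=\sum_eg_ez_e$$

is the imbalance that these changes create in the rows of $\mathcal A$.

Choose a matrix $B\succ0$ indexed by $\mathcal A$, and write $\|h\|^2=h^\top B^{-1}h$. Choose $\gamma>0$ with $p_e^{\max}\|h_e\|\le\gamma$ for all $e$. In the application, $B$ measures the flexibility of the committed units, and $\|S\|^2$ approximates the cost of removing the imbalance. For $e=(i,t)$, define

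$$r_e=r_i=\min_{\xi\in\mathcal X_i\setminus\{x_i^*\}}\frac{\rho_i(\xi)}{\gamma^2\sum_{t'}|\xi_{t'}-x^*_{it'}|},\qquad N(\tau)=\#\{e:r_e\le\tau\}.$$

An empty minimum equals $+\infty$.

**Definition 1.** *For a set $K$ of generators and $m\ge0$, let*

$$F=K\cup\{e:x_e^*=1,\ |\nu_e|<2m\|h_e\|\}.$$

*The point $(x^*,p^*)$ is $(K,m)$-stable if $B\succeq\sum_{e\in F}h_eh_e^\top/a_e$ and $y_l\ge2m\sqrt{(B^{-1})_{ll}}$ for every line row $l\in\mathcal A$.*

Stability says that $B$ accounts for the units that respond to a small price change, and that such a change keeps congestion prices nonnegative. It is preserved when $m$ decreases.

### C. Exactness for a Given Instance

**Theorem 1.** *Consider problem (1). Let $K$ contain at most $k$ generators, and put*

$$S_K=\sum_{e\in K}g_ez_e,\qquad Y=\sum_{e\in K}\alpha_eg_ez_e,$$

*with weights $\alpha_e\in[0,1]$. Let $m$ be the maximum of $\|Y\|$ over $0\le x_K\le1$. Suppose that $(x^*,p^*)$ is $(K,m)$-stable, that $r_e>2m/\gamma$ for all $e\notin K$, and that*

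$$\psi(x_K):=\sum_{i\in K}\rho_i(x_i)+\|S_K\|^2-\|S_K-Y\|^2>0\quad\text{on }\mathcal X_K\setminus\{x_K^*\}.$$

*Then $\mathrm{SDP}_k$ is exact, with solution $(x^*,p^*)$.*

**Remark 1.** Under the hypotheses of [1, Theorem 4], $T=1$ and every output satisfies $p_e\ge\ell_e>0$ on $P$. Applying (L2) and equation (2) below to $(1-x_e)(p_e-\ell_e)$ gives $\mathcal L[x_e]=1$. Hence each $\mathcal X_i$ may be replaced by $\{1\}$ without changing the relaxation. All $r_e$ are then infinite, and Theorem 1 applies with $K=\emptyset$ and $m=0$.

**Theorem 2.** *Consider problem (1), let $\kappa=kT$, and suppose that the following conditions hold.*

**Condition 1:** *The point $(x^*,p^*)$ is $(K,\kappa\gamma)$-stable for every set $K$ of at most $k$ generators.*

**Condition 2:** *The inequality $\sum_i\rho_i(x_i)+\|S\|^2>0$ holds for every $x\in\prod_i\mathcal X_i$ that differs from $x^*$ in at least one and at most $k$ generators.*

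**Condition 3:** *Either (a) $N(2\kappa)\le\kappa$, or (b) there are $\theta\ge1$ and $R>0$ such that, with $J=\lceil23\theta\rceil$,*

$$\theta2^JR\le\kappa,\qquad N(0)\le\frac R{2T},\qquad N(\tau)\le\theta\tau\ \text{ for }R\le\tau\le2^JR.$$

*Then $\mathrm{SDP}_k$ is exact, with solution $(x^*,p^*)$.*

For $T=1$, Condition 3(a) allows two generators with $r_i\le4$ in the strengthened SDP of [1]. With the triangle inequalities, it allows three generators with $r_i\le6$. Condition 3(b) permits any density $\theta$ of nearly indifferent generators, at the price of a larger $k$.

### D. Exactness in Large Markets

Fix the network and $T$. Let demands and line ratings be proportional to $n$, so that $\beta=n\bar\beta$. The *technical data* of a generator are its bus and all its parameters except its fixed costs.

**Assumption 1.** *The generators are independent and identically distributed. Their data are bounded, and $a_e\ge a_0>0$. Given its technical data, the fixed costs $c_{i1},\dots,c_{iT}$ of a generator are independent, with densities at most $\phi_0$.*

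Consider a price vector $\bar y$ with nonnegative line components, and define $\mathcal A$ and $h_e$ from it. Let $\hat q_e,\hat\nu_e,\hat\Gamma_i$ be the quantities of Section III-B at $\bar y$. Let $\hat x_i$ be the almost surely unique minimizer of $\hat\Gamma_i$. Call a pair *flexible* if $\hat x_e=1$ and $p_e^{\min}<\hat q_e<p_e^{\max}$. Below, sums inside an expectation run over the $T$ pairs of one generator.

**Assumption 2 (regular mean equilibrium).** *There is a vector $\bar y$ with the following properties.*

1. *The mean slack $\mathbb E[\sum_eA_{le}\hat q_e\hat x_e]-\bar\beta_l$ is zero for $l\in\mathcal A$ and positive otherwise.*
2. *Almost surely, $\hat\nu_e=0$ implies $p_e^{\min}<\hat q_e<p_e^{\max}$.*
3. *The matrix $\bar B=\mathbb E[\sum_{e\text{ flexible}}h_eh_e^\top/a_e]$ is positive definite.*

The first two properties are strict complementarity conditions. The third says that the flexible units can adjust the binding constraints independently.

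Let $\bar\gamma$ be the essential supremum of $\max_t p_{it}^{\max}(h_{it}^\top\bar B^{-1}h_{it})^{1/2}$. Let $\phi$ and $\eta_0>0$ be constants such that

$$\Pr\big(|\Gamma_i(\xi)-\Gamma_i(\xi')|\le\eta\ \text{for some }\xi\ne\xi'\ \big|\ \text{technical data}\big)\le\phi\eta$$

for all $0<\eta\le\eta_0$ and all prices within distance $\eta_0$ of $\bar y$. A union bound shows that $\phi=4^T\phi_0$ is always admissible. Define

$$\Theta=2^TT^2\phi\bar\gamma^2,\qquad\theta=\max\{1,12\Theta\},\qquad J=\lceil23\theta\rceil.$$

**Theorem 3.** *Consider problem (1) on a fixed network and horizon, under Assumptions 1 and 2. For every $k\ge1$,*

$$\limsup_{n\to\infty}\Pr(\mathrm{SDP}_k\text{ is not exact})\le\min\Big\{(6\Theta)^{k+1},\ \big(J+\exp(2\Theta)\big)\,2^{-k/(\theta T2^{J+1})}\Big\}.$$

*In particular, for each $\varepsilon\in(0,1/2)$, some order $k=O(\log(1/\varepsilon))$ independent of $n$ gives exactness with probability at least $1-\varepsilon$ for all sufficiently large $n$.*

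**Remark 2.** The first bound applies to the relaxations of [1] when $T=1$, but it is informative only for $\Theta<1/6$. The second holds for every $\Theta$. Its constants are very large, so it should be read as a qualitative result.

## IV. CASE STUDY

Take one bus and one time slot, with demand $D=n/2$. Every generator has $a_e=1$, $b_e=0$, output range $[0,2]$ and no start-up cost. The fixed costs are independent, with a common bounded density on $[0,2]$ that has median $1$ and equals a constant $\sigma>0$ near $1$.

Assumption 2 holds at price $2$, with $\bar B=1/2$ and $\bar\gamma^2=8$. We may take $\phi=2\sigma$, which gives $\Theta=32\sigma$. No generator is forced to be on, so [1, Theorem 4] does not apply.

**Theorem 4.** *In this market, let $k\ge2$ and $\epsilon=1/(4k+4)$. The lower and upper limits of $\Pr(\mathrm{SDP}_k\text{ is not exact})$ both lie between*

$$\frac{(\epsilon\sigma)^{k+1}\exp(-\epsilon\sigma)}{(k+1)!\,(1+4\sigma)}\qquad\text{and}\qquad(192\sigma)^{k+1}.$$

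*The probability that the Lagrangian dual of the balance equation has a positive gap tends to $4\sigma/(1+4\sigma)$.*

As $\sigma\to0$, the limiting failure probability therefore has order $\sigma$ for the Lagrangian relaxation, $\sigma^3$ for the strengthened SDP, and $\sigma^4$ with the triangle inequalities. As $\sigma\to\infty$, the Lagrangian relaxation almost always fails. Theorem 3 still provides, for each $\sigma$, an order independent of $n$ that succeeds with any prescribed probability below one.

## V. CONCLUSION AND FUTURE WORKS

For strictly convex costs without ramping limits, the strengthened SDP can be certified exact far outside the regime of forced commitments. In regular large random markets on a fixed network and horizon, inequalities on boundedly many generators suffice for any success probability below one. The proofs do not cover linear costs, binding ramping limits, or a network that grows with $n$. These cases, and a better dependence on $\Theta$ and $T$, remain open.

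## APPENDIX

### A. Basic Identities

Multiply the two capacity constraints by $1-x_e$. Then (L2) and (L3) give, as in [1],

$$\mathcal L[x_ep_e-p_e]=0.\tag{2}$$

Put $u_e=p_e-q_ex_e$. If $\nu_e>0$, then $q_e=p_e^{\min}$, and if $\nu_e<0$, then $q_e=p_e^{\max}$. Hence $\nu_eu_e\ge0$ on $P$. Omitting the index $e$, direct expansion gives

$$ap^2+(b-\lambda)p=au^2+\nu u+\big(aq^2+(b-\lambda)q\big)x+2aq(xp-p)-aq^2(x^2-x).$$

The last two terms vanish under every feasible $\mathcal L$ and at every feasible point of (1). Modulo these terms, for any price vector $y$,

$$c=\sum_i\Gamma_i(x_i)+\sum_e(a_eu_e^2+\nu_eu_e)+\sum_{l\in\mathcal A}y_l(s_l+\beta_l).\tag{3}$$

For the multipliers of $(x^*,p^*)$, both $u$ and $s_{\mathcal A}$ vanish at that point. With $c^*=c(x^*,p^*)$, we obtain

$$c-c^*=\sum_i\rho_i+\sum_e(a_eu_e^2+\nu_eu_e)+\sum_{l\in\mathcal A}y_ls_l,\tag{4}$$

$$s_{\mathcal A}=S+\sum_eh_eu_e.\tag{5}$$

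Equation (5) is an identity of affine functions.

### B. Proof of Theorem 1

Let $\mathcal L$ be feasible and put $v=B^{-1}Y$. Multiply (5) by $2v^\top$ and combine it with (4):

$$\mathcal L[c]-c^*=\mathcal L\Big[\sum_i\rho_i+2v^\top S\Big]+\sum_e\mathcal L\big[a_eu_e^2+(\nu_e+2h_e^\top v)u_e\big]+\sum_{l\in\mathcal A}\mathcal L[(y_l-2v_l)s_l].\tag{6}$$

On $P$, the Cauchy–Schwarz inequality gives

$$|h_e^\top v|\le m\|h_e\|,\qquad|g_e^\top v|\le m\gamma,\qquad|v_l|\le m\sqrt{(B^{-1})_{ll}}.$$

For a line row, $y_l-2v_l\ge0$ on $P$ by stability, so its term in (6) is nonnegative by (L2). For a balance row, the term is zero. Indeed, $\pm s_l\ge0$ on $P$, and every affine function is a difference of two that are nonnegative on $P$.

Next, consider the terms of the middle sum in (6).

- If $e\in F$, completing the square bounds the term below by $-\mathcal L[(h_e^\top v)^2]/a_e$. By stability and (L1), these bounds sum to at least $-\mathcal L[v^\top Bv]=-\mathcal L[\|Y\|^2]$.
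- If $e\notin F$ and $x_e^*=1$, then $|\nu_e|\ge2m\|h_e\|$. The factors $\nu_e+2h_e^\top v$ and $u_e$ have a common constant sign on $P$, or the first vanishes identically. The term is nonnegative by (L1) and (L2).
- If $e\notin F$ and $x_e^*=0$, add the summand $2v^\top g_ez_e$ of $2v^\top S$ to the term. The result is $\mathcal L[a_eu_e^2+\nu_eu_e+2(h_e^\top v)p_e]$. By (L1) and (L2), this is at least $-2m\|h_e\|\mathcal L[p_e]\ge-2m\gamma\mathcal L[z_e]$.

For every remaining pair $e\notin K$, (L2) gives $\mathcal L[2v^\top g_ez_e]\ge-2m\gamma\mathcal L[z_e]$. For $i\notin K$, (L4) gives $\mathcal L[\rho_i]\ge\gamma^2r_i\sum_t\mathcal L[z_{it}]$. Here an infinite $r_i$ may be replaced by any number greater than $2m/\gamma$. Since $2v^\top S_K-\|Y\|^2=\|S_K\|^2-\|S_K-Y\|^2$, it follows that

$$\mathcal L[c]-c^*\ge\mathcal L[\psi]+\sum_{e\notin K}(\gamma^2r_e-2m\gamma)\mathcal L[z_e].$$

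The function $\psi$ is quadratic in $x_K$, vanishes at $x_K^*$, and is positive elsewhere on $\mathcal X_K$. By (L4), $\mathcal L[c]\ge c^*$, and equality forces $\mathcal L[z_e]=0$ for every $e$.

In the case of equality, $\mathcal L[z_e^2]=0$ by (L3). Then (L1) gives $\mathcal L[z_ef]=0$ for every affine $f$, so $\mathcal L[\rho_i]=0$. Equation (4) now yields $\mathcal L[u_e^2]=0$. As $w-w^*$ is linear in $(z,u)$, the functional $\mathcal L$ is evaluation at $w^*=(x^*,p^*)$. ∎

### C. Proof of Theorem 2

Under Condition 3(a), take $K=\{i:r_i\le2\kappa\}$ and all weights equal to one. Then $K$ has at most $k$ generators, $m\le\kappa\gamma$, and $\psi>0$ by Condition 2. Theorem 1 applies.

Under Condition 3(b), take $K=\{i:r_i\le2^JR\}$, which has at most $k$ generators. Define

$$\tau_j=2^jR,\qquad S_j=\sum_{r_e\le\tau_j}g_ez_e,\qquad Y=\frac1J\sum_{j=0}^{J-1}S_j.$$

The weights lie in $[0,1]$, so $m\le\kappa\gamma$. Moreover, $\|S_j\|\le\gamma\theta\tau_j$, whence $2m/\gamma\le2\theta2^JR/J<2^JR$. Thus $r_e>2m/\gamma$ outside $K$, and it remains to show that $\psi>0$.

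Fix $x_K\in\mathcal X_K\setminus\{x_K^*\}$. Let $O=\{e\in K:z_e=1,\ r_e>R\}$ and $E=S_K-Y$. If $O$ is empty, then $E=0$ and Condition 2 gives $\psi>0$. Otherwise, put $L=\sum_{e\in O}r_e>R$. We bound $E$ in two ways.

First, the $j$th smallest value of $r_e$ on $O$ is at least $j/\theta$, because $N(\tau)\le\theta\tau$ on $[R,2^JR]$. Hence $L\ge|O|^2/(2\theta)$. Only pairs in $O$ contribute to $E$, so

$$\|E\|\le\gamma|O|\le\gamma\sqrt{2\theta L}.\tag{7}$$

Second, at most $L/\tau_j$ pairs contribute to $S_K-S_j$, so $\|S_K-S_j\|\le\gamma L/\tau_j$. Also, $\|S_K-S_j\|\le\|S_K\|+\gamma\theta\tau_j$. Splitting at $\tau_j=\sqrt{L/\theta}$ and summing two geometric series gives

$$\|E\|\le\|S_K\|+\frac\gamma J\sum_j\min\{\theta\tau_j,L/\tau_j\}\le\|S_K\|+\frac{4\gamma\sqrt{\theta L}}J.\tag{8}$$

From (7) and (8),

$$\|E\|^2-\|S_K\|^2\le2\|E\|\max\{\|E\|-\|S_K\|,0\}\le\frac{8\sqrt2\,\theta}J\gamma^2L\le\frac{\gamma^2L}2.$$

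Finally, apply Condition 2 to a change of generator $i$ in $d\le T$ time slots. This gives $\rho_i>-\gamma^2d^2$, and therefore

$$r_e>-T\quad\text{for all }e.\tag{9}$$

Consequently, $\sum_{i\in K}\rho_i\ge\gamma^2(L-TN(0))\ge\gamma^2(L-R/2)$. It follows that $\psi\ge\gamma^2(L-R)/2>0$. ∎

### D. Proof of Theorem 3

All $o(\cdot)$ terms are in probability, and $k$ is fixed. Assign to each feasible commitment the multiplier vector of least norm for its dispatch problem. This vector does not depend on the fixed costs.

We use the following redispatch twice. If $B_I=\sum_{e\in I}h_eh_e^\top/a_e\succ0$ for a set $I$ of pairs, then the changes $u_e=-h_e^\top B_I^{-1}d/a_e$, $e\in I$, satisfy

$$\sum_{e\in I}h_eu_e=-d,\qquad\sum_{e\in I}a_eu_e^2=d^\top B_I^{-1}d.\tag{10}$$

Fix $\varepsilon\in(0,1/2]$. Let $I_\delta$ contain the flexible pairs whose $\hat q_e$ is at distance at least $\delta$ from both limits. Choose $\delta>0$ so small that the limit of $B_{I_\delta}/n$ is at least $(1-\varepsilon/2)\bar B$.

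**Lemma 1.** *With probability tending to one, (1) is feasible. At an optimum $(x^*,p^*)$ with multipliers $y$, the following hold:*

1. *$x_i^*=\hat x_i$ for all but $o(n)$ generators.*
2. *Every row outside $\mathcal A$ has slack at least a positive constant times $n$.*
3. *The set $I^*=\{e\in I_\delta:x_e^*=1,\ |p_e^*-\hat q_e|\le\delta/2\}$ omits only $o(n)$ pairs of $I_\delta$.*
4. *$y=\bar y+o(1)$, and $y$ defines the same set $\mathcal A$ as $\bar y$.*

*Proof.* Put $\hat p_e=\hat q_e\hat x_e$. By the law of large numbers, $s_{\mathcal A}(\hat p)=o(n)$, and the other rows have slack of order $n$. Apply (10) with $I=I_\delta$ and $d=s_{\mathcal A}(\hat p)$. Each output changes by $o(1)$, so the resulting point is feasible.

By (3) at prices $\bar y$, the cost of a feasible point is a constant plus

$$\sum_i\big(\hat\Gamma_i(x_i)-\hat\Gamma_i(\hat x_i)\big)+\sum_e(a_e\hat u_e^2+\hat\nu_e\hat u_e)+\sum_{l\in\mathcal A}\bar y_ls_l,$$

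where $\hat u_e=p_e-\hat q_ex_e$. Every term is nonnegative. The sum is $o(n)$ at the constructed point, and hence at the optimum.

For each $\eta>0$, only $o(n)$ generators can therefore have $\hat\Gamma_i(x_i^*)-\hat\Gamma_i(\hat x_i)>\eta$. The fraction whose two best schedules differ by at most $\eta$ converges to a number that tends to zero with $\eta$. This proves item 1. Together with $\sum_e\hat u_e^2=o(n)$, it gives $\sum_e|p_e^*-\hat p_e|=o(n)$, which proves items 2 and 3.

By item 2, $y$ vanishes outside $\mathcal A$. Outputs in $I^*$ are strictly between their limits, so $h_e^\top(y-\bar y)_{\mathcal A}=2a_e(p_e^*-\hat q_e)$ for $e\in I^*$. Squaring, dividing by $a_e$ and summing gives

$$(y-\bar y)_{\mathcal A}^\top B_{I^*}(y-\bar y)_{\mathcal A}=o(n).$$

Since $B_{I^*}/n$ has a positive definite limit, item 4 follows. ∎

From now on, take $B=(1+\varepsilon)n\bar B$ and $\gamma=\bar\gamma/\sqrt n$. Let $\mathcal E$ be the event that the optimum exists and is unique, $y$ is within $\eta_0$ of $\bar y$, and Conditions 1 and 2 hold.

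**Lemma 2.** $\limsup_n\Pr(\mathcal E^c)\le8T\phi_0\kappa^2\bar\gamma^2\varepsilon$.

*Proof.* For $m=\kappa\gamma$, the thresholds in Definition 1 are $O(1/n)$. The line multipliers in $\mathcal A$ exceed them by Lemma 1.

The quantity $\nu_e$ is 1-Lipschitz in $\lambda_e$. Uniformly in $K$, all but $o(n)$ pairs of $F$ therefore have $\hat x_e=1$ and $|\hat\nu_e|=o(1)$. By Assumption 2 and the law of large numbers, all but $o(n)$ of these pairs are flexible. Hence $B_F\preceq n(\bar B+o(1))\preceq B$, and Condition 1 holds with probability tending to one.

Now let $x$ differ from $x^*$ on a nonempty set $K$ of at most $k$ generators. Start from the outputs $q_ex_e$ and apply (10) with $I=I^*\setminus K$ and $d=S$. With probability tending to one, $B_I\succeq(1-\varepsilon)n\bar B$ for all such $K$. Each correction is $O(1/n)$, and the total change of output is $O(1)$. By (5) and Lemma 1, the new point is feasible.

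Since $\nu_e=0$ on $I^*$, equation (4) shows that its cost exceeds $c^*$ by

$$\sum_i\rho_i+S^\top B_I^{-1}S\le\sum_i\rho_i+(1+4\varepsilon)\|S\|^2.$$

Let $\Delta$ be the cost difference between the best and second-best commitments. As $\|S\|\le\kappa\gamma$, Condition 2 holds whenever $\Delta>4\varepsilon\kappa^2\bar\gamma^2/n$.

If these two commitments differ at $e$, then the optimal costs under $x_e=1$ and $x_e=0$ differ by $\pm\Delta$. Given all data except $c_e$, that difference is $c_e$ plus a constant. A union bound gives $\Pr(\Delta\le\eta)\le2nT\phi_0\eta$. This proves the claimed estimate and shows that the optimal commitment is almost surely unique. Its dispatch is unique by strict convexity. ∎

**Lemma 3.** *For fixed $\tau\ge T$, every integer $j\ge1$ and all large $n$,*

$$\Pr\big(\mathcal E,\ N(\tau)\ge jT\big)\le\frac{(\Theta\tau/T)^j}{j!}.$$

*Proof.* On $\mathcal E$, inequality (9) shows that $r_i\le\tau$ implies $|r_i|\le\tau$. Generator $i$ then has two schedules whose net costs at $y$ differ by at most $\eta=T\tau\bar\gamma^2/n$. For large $n$, we have $\eta\le\eta_0$.

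Fix a set $G$ of $j$ generators, and condition on all data except their fixed costs. For each $\xi\in\mathcal X_G$, consider the best feasible commitment with $x_G=\xi$, if one exists, breaking ties lexicographically. The fixed costs of $G$ add only a constant to this restricted problem. Thus the commitment and its multiplier vector $y^\xi$ are determined by the conditioning.

On $\mathcal E$, the vector $y$ is one of these at most $2^{Tj}$ vectors and lies within $\eta_0$ of $\bar y$. For each such vector, the conditional probability that every generator in $G$ has two schedules within $\eta$ of each other is at most $(\phi\eta)^j$. Summing over $\xi$ and $G$ gives the bound $\binom nj(2^T\phi\eta)^j$, which proves the lemma. ∎

We now bound the probability that $\mathcal E$ occurs and Condition 3 fails, using $j!\ge(j/3)^j$. By Lemma 3 with $\tau=2kT$, the probability for Condition 3(a) is at most

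$$\frac{(2\Theta k)^{k+1}}{(k+1)!}\le(6\Theta)^{k+1}.$$

For Condition 3(b), put $R=\kappa/(\theta2^J)$. If $R<T$, the second bound of the theorem exceeds one, so assume that $R\ge T$.

If $N(0)>R/(2T)$, then $N(T)\ge jT$ for $j=\lceil R/(2T^2)\rceil$. The probability of this event together with $\mathcal E$ is at most

$$\Theta^j/j!\le\exp(2\Theta)\,2^{-R/(2T^2)}.$$

If $N(\tau')>\theta\tau'$ for some $\tau'\in[R,2^JR]$, then $N(2\tau)>\theta\tau$ for some $\tau\in\{R,2R,\dots,2^{J-1}R\}$. With $j=\lceil\theta\tau/T\rceil$, each of these $J$ events, together with $\mathcal E$, has probability at most

$$\Big(\frac{6\Theta\tau}{Tj}\Big)^j\le2^{-j}\le2^{-R/T}.$$

The total is at most $(J+\exp(2\Theta))\,2^{-R/(2T^2)}$, and $R/(2T^2)=k/(\theta T2^{J+1})$. Neither bound depends on $\varepsilon$. Apply Theorem 2 and Lemma 2, and let $\varepsilon\to0$. ∎

### E. Proof of Theorem 4

The upper bound is Theorem 3. For the lower bound, we construct a point that violates the clique inequality of [16], in the spirit of Grigoriev's knapsack construction [17].

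Fix $\Lambda>0$ and consider integers $j=D+\zeta\sqrt n$ with $|\zeta|\le\Lambda$. Put $t_j=D^2/(j(j+1))$. Let $\mathcal E_j$ be the event that exactly $j-1$ fixed costs are below $t_j$ and exactly $k+1$ lie in $[t_j,t_j+\epsilon/n]$. These events are disjoint, because $t_j$ decreases with $j$.

**Inexactness on $\mathcal E_j$.** Call the $j-1$ cheapest generators the base, and let $C_0$ be their total fixed cost. Let $K$ contain the next $k+1$ generators. Define

$$U(d)=D^2/d+t_j(d-j+1).$$

Every commitment of $d$ generators costs at least $C_0+U(d)$. The function $U$ is convex and $U(j)=U(j+1)$, so the optimal cost is at least $C_0+U(j)$. Moreover,

$$U(j-1)-U(j)=\frac{2D^2}{j(j^2-1)}=\frac{4+o(1)}n.$$

For $x_K\in[0,1]^K$, put $Z=\sum_{i\in K}x_i$ and $q=D/j$. Let generator $i\in K$ produce $qx_i$. Commit each base generator at output $(D-qZ)/(j-1)$, and turn off all others. For large $n$, this affine map sends the cube into $P$.

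Define a signed measure on $\{0,1\}^K$, uniform on each level set of $Z$. Its masses at $Z=0,1,2$ are $-\epsilon$, $\frac12+\epsilon$ and $\frac12$, and it vanishes elsewhere. Let $\mathcal L$ be integration against its image under the affine map. We verify the constraints.

- Every marginal on $k$ coordinates is nonnegative, since $-\epsilon+(\frac12+\epsilon)/(k+1)>0$. This gives (L4), and (L3) is immediate.
- An affine function nonnegative on the cube is a nonnegative combination of $1$, the $x_i$ and the $1-x_i$. Products of two such terms involve at most $2\le k$ coordinates. This gives (L2).
- By symmetry, the eigenvalues of the covariance matrix of $x_K$ are positive multiples of $\mathcal L[(x_i-x_{i'})^2]\ge0$ and of $\mathcal L[Z^2]-\mathcal L[Z]^2=\frac14-2\epsilon-\epsilon^2>0$. This gives (L1).

For $Z=0,1,2$, the generation cost is

$$\frac{(D-qZ)^2}{j-1}+q^2Z=\frac{D^2}{j-1+Z}+O(n^{-2}).$$

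Since $\mathcal L[Z]=\frac32+\epsilon<2$ and each $\mathcal L[x_i]\ge0$, we obtain

$$\mathcal L[c]\le C_0+U(j)-\frac{(4+o(1))\epsilon}n+\frac{2\epsilon}n<C_0+U(j).$$

Thus the relaxation has a positive gap on $\mathcal E_j$ for large $n$.

**Probability of the events.** A fixed cost lies below $t_j$ with probability $\frac12-4\sigma\zeta/\sqrt n+O(1/n)$. The local limit theorem for the binomial distribution gives, uniformly for $|\zeta|\le\Lambda$,

$$\Pr(\mathcal E_j)=(1+o(1))\frac{(\epsilon\sigma)^{k+1}\exp(-\epsilon\sigma)}{(k+1)!}\sqrt{\frac2{\pi n}}\exp\big(-2(1+4\sigma)^2\zeta^2\big).$$

Sum over $j$, let $n\to\infty$, and then let $\Lambda\to\infty$. The Gaussian factor sums to $1/(1+4\sigma)$, which proves the lower bound.

**The Lagrangian gap.** The gap is zero exactly when some price makes a feasible schedule a best response of every generator. The committed generators then have equal outputs. This output cannot be $2$, since the corresponding price would make all $n$ generators run. With $j$ generators committed, the price is therefore $2D/j$.

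Almost surely, the gap is thus zero if and only if, for some $j$, exactly $j$ fixed costs are below $(D/j)^2$. These events are disjoint. By the same local limit computation, their total probability over $|j-D|\le\Lambda\sqrt n$ tends to $1/(1+4\sigma)$ as $n\to\infty$ and then $\Lambda\to\infty$.

For any other $j$, the event requires the number of fixed costs below $1$ to differ from $n/2$ by more than $\Lambda\sqrt n$. By Chebyshev's inequality, this has probability at most $1/(4\Lambda^2)$. The probability of a positive gap therefore tends to $4\sigma/(1+4\sigma)$. ∎
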